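# On lower bounds for deterministic block Kaczmarz and sketching methods for large-scale linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether deterministic selection of blocks and sketches can match random selection, and prove two lower bounds. The first covers every deterministic method that accesses an $m\times m$ matrix $A$ through linear functionals of $AA^T$, such as inner products of row combinations. On polynomially conditioned systems with $k$ large singular values, $3\le k\le m/2$, and all others in $[1,2]$, such a method needs $\Omega(mk)$ queries to halve the squared error. This is sharp, whereas a randomized block Kaczmarz method needs $O(m+k^2)$ queries. The same lower bound holds for $m\times k$ systems if the answers may contain small errors. The second bound counts all operations in exact real arithmetic, with no restriction on conditioning. For consistent full-rank $n^a\times n$ systems, $a>1$, a deterministic solver whose branching depends only on $A$ has at least the exponent of the corresponding rectangular matrix product. So does the selection of a polynomially smaller block of full rank. Hence such solvers can match the exponent of randomized sketching for all $a>1$ if and only if the exponent of matrix multiplication is $2$.

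**Keywords** Block Kaczmarz method · Sketching · Derandomization · Lower bounds · Matrix multiplication

**Mathematics Subject Classification (2010)** 65F10 · 65F20 · 65Y20 · 68Q17 · 14P10

## 1 Introduction

Let

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m, \tag{1.1}$$

be a consistent system with least-norm solution $x_\star$. The accuracy of an approximation $x$ is measured by $\mathrm{RSE}=\|x-x_\star\|_2^2/\|x_\star\|_2^2$.

A block Kaczmarz method chooses a set $\tau_j$ of rows and computes

$$x_{j+1}=x_j+A_{\tau_j}^\dagger(b_{\tau_j}-A_{\tau_j}x_j). \tag{1.2}$$

Needell and Tropp [21] draw $\tau_j$ at random, and Niu and Zheng [23] determine it from the residual. The pseudoinverse can be avoided by averaging [20], or by projecting onto one combined equation,

$$x_{j+1}=x_j+\frac{\eta_j^T(b-Ax_j)}{\|A^T\eta_j\|_2^2}A^T\eta_j. \tag{1.3}$$

Gower and Richtárik [14] take a Gaussian vector $\eta_j$. In their fast deterministic block Kaczmarz (FDBK) method, Chen and Huang [8] replace it by the large entries of the residual, and report shorter running times than those of several randomized methods. Further rules of this kind appear in [28].

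This raises the question of how far a deterministic choice can replace a random one. The strongest randomized guarantees do not depend on the large singular values at all. A random sketch compresses a tall system to about $n$ equations in nearly linear time [25, 26]. Randomized block methods solve dense $m\times m$ systems with $k$ outlying singular values in $\widetilde O(m^2+mk^{\omega-1})$ operations [11], where $\omega$ is the exponent of matrix multiplication. We show, in two models, that deterministic methods fall short of these guarantees.

The first model counts inner products and permits any dependence on residuals. It contains (1.2), (1.3), momentum, and sketches and preconditioners built from row combinations. For $k$ outliers, a flat tail and fixed accuracy, the deterministic complexity is $\Theta(mk)$, while $O(m+k^2)$ randomized queries suffice (Theorem 3.1 and Properties 1 and 2). At $k=\sqrt m$ these bounds are $m^{3/2}$ and $m$.

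The second model permits arbitrary real arithmetic, including fast transforms and fast matrix multiplication. For tall full-rank systems, we show that forming $A^TA$ has the optimal exponent among deterministic solvers whose branching depends only on $A$. The same lower bound holds for testing full column rank and for finding a polynomially smaller block of full rank (Theorem 4.1). This exponent exceeds the randomized one for some shapes unless $\omega=2$.

Lower bounds for linear solvers usually count matrix–vector products. The deterministic case goes back to Nemirovsky and Yudin [22], whose device of building a hard chain during the run is used below. Dereziński, Epperly and Meyer [9] prove that $k$ outliers force $\Omega(k)$ products even with randomization, and observe that direct access to the matrix evades their bound. A separation of deterministic from randomized matrix–vector algorithms, for backward error, is given in [10]. Our queries are finer than such products and suffice to evade the bound of [9], but only with random choices. Rabin [24] counted scalar products for the exact solution of square systems. Related bounds concern finite sums [27], adaptive linear measurements for low-rank recovery [16], and deterministic spectral approximation [4].

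For arithmetic complexity, the closest results are those of Lickteig [17] and of Bürgisser, Karpinski and Lickteig [7], who derive matrix multiplication from decision problems of linear algebra, and of Andrews [1], who derives it from any nonzero polynomial in a determinantal ideal. We borrow from this line of work the passage through derivatives [3] and border rank. For a tall matrix, however, full rank and rank deficiency both have cheap certificates: a nonsingular block and a null vector. We therefore argue with all branches of the algorithm at once, using the Euler characteristic.

Section 2 describes the inner-product model and its upper bounds. Sections 3 and 4 prove the two lower bounds, and Section 5 concludes.

We write $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for the singular values of $M$, $\mathscr R(M)$ for its range, and $\langle M,M'\rangle=\operatorname{tr}(M^TM')$. The space of symmetric $m\times m$ matrices is $\mathbb S^m$. A Gaussian matrix has independent standard normal entries. The letters $c$ and $C$ denote positive constants.

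## 2 Inner-product methods and their basic properties

Put $G=AA^T$. An *inner-product method* receives $b$ and makes queries $M\in\mathbb S^m$, each answered by $\langle M,G\rangle$. It then returns $y\in\mathbb R^m$, which represents $x=A^Ty$. The method is *deterministic* if every query, and $y$, is a function of $b$ and the previous answers. These functions are arbitrary, and only queries are counted.

The query $M=\frac12(uv^T+vu^T)$ returns $(A^Tu)^T(A^Tv)$. Thus a row norm, a residual entry, or an entry of a block Gram matrix costs one query. Started at $x_0=0$, an FDBK iteration costs $m+1$ queries once the row norms are known. Individual entries of $A$ are not available in this model.

For $3\le k\le m/2$, let $\mathcal C(m,k)$ be the set of $m\times m$ matrices with $1\le\sigma_m\le\sigma_{k+1}\le2$. Throughout this section $0<\varepsilon\le1/2$.

**Property 1** *On $\mathcal C(m,k)$, a deterministic method reaches $\mathrm{RSE}\le\varepsilon$ with $O(mk+m\log(1/\varepsilon))$ queries.*

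*Proof* Apply conjugate gradients to $Gy=b$. An iteration costs $m$ queries and minimizes $\|A^Ty-x_\star\|_2$ over the Krylov space. As in [2], use the residual polynomial that vanishes at the $k$ largest eigenvalues of $G$ and has a Chebyshev factor for $[1,4]$. This shows that $k+O(\log(1/\varepsilon))$ iterations suffice. □

The following method combines known ingredients: a random range finder [15], a subspace constraint [18], and block averaging [20].

**Algorithm 1** A randomized constrained block Kaczmarz method.

**Input:** $b$, $k$ and a stepsize $\alpha$. Draw a Gaussian $S\in\mathbb R^{m\times2k}$, query $W=S^TGS$, and set $y_0=SW^{-1}S^Tb$.

**for** $j=0,1,\ldots$ **do**

**Step 1:** Draw a Gaussian $\Psi\in\mathbb R^{m\times k}$, query $\Psi^TGy_j$, and form $\eta_j=\Psi\Psi^T(b-Gy_j)$.

**Step 2:** Query $S^TG\eta_j$ and set $y_{j+1}=y_j+\alpha(\eta_j-SW^{-1}S^TG\eta_j)$.

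**end for**

**Property 2** *On $\mathcal C(m,k)$, with $\alpha=c/m$, Algorithm 1 reaches $\mathrm{RSE}\le\varepsilon$ with probability at least $0.9$ using $O(k^2+m\log(1/\varepsilon))$ queries.*

*Proof* Let $P$ be the orthogonal projector onto $\mathscr R(A^TS)^\perp$. By [15, Theorems 10.5 and 10.6], $\mathbb E\|AP\|_F\le C\sqrt m$ and $\mathbb E\|AP\|_2\le C\sqrt{m/k}$. For small $c$, we therefore have, with probability at least $0.95$,

$$\beta:=(k+1)\|AP\|_2^2+\|AP\|_F^2\le1/\alpha.$$

The errors $e_j=x_\star-A^Ty_j$ satisfy $e_0=Px_\star$ and $e_{j+1}=e_j-\alpha PA^T\Psi\Psi^TAe_j$, so $Pe_j=e_j$. For symmetric $K$ one has $\mathbb E[\Psi\Psi^TK\Psi\Psi^T]=k(k+1)K+k\operatorname{tr}(K)I$. Hence

$$\mathbb E_\Psi\|e_{j+1}\|_2^2\le\|e_j\|_2^2-\alpha k(2-\alpha\beta)\|Ae_j\|_2^2\le(1-\alpha k)\|e_j\|_2^2.$$

By Markov's inequality, $O((m/k)\log(1/\varepsilon))$ iterations suffice. Each costs $3k$ queries, and $W$ costs $k(2k+1)$. □

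For $A$ of rank $n$, call an answer *$\delta$-accurate* if its error is at most $\delta\sigma_n(A)^2\|M\|_F$.

**Property 3** *Let $A$ have rank $n$, and let the answers be $\delta$-accurate with $\delta\le c\sqrt\varepsilon/(mn^2)$. Then a randomized method reaches $\mathrm{RSE}\le\varepsilon$ with probability at least $0.9$ using $n(n+1)/2$ queries.*

*Proof* Draw a Gaussian $S\in\mathbb R^{m\times n}$, obtain an approximation $\widetilde W$ to $S^TGS$, and return $y=S\widetilde W^{-1}S^Tb$. Put $K=S^TA$. With probability at least $0.9$, we have $\|S\|_F^2\le Cmn$ and $\sigma_n(K)\ge\sigma_n(A)/(C\sqrt n)$. Since $\|\widetilde W-KK^T\|_F\le\delta\sigma_n(A)^2\|S\|_F^2$, it follows that $\widetilde W=K(I+\Xi)K^T$ with $\|\Xi\|_2=O(\delta mn^2)$. Finally, $A^Ty=(I+\Xi)^{-1}x_\star$. □

## 3 Lower bound for deterministic inner-product methods

This section proves the following theorem.

**Theorem 3.1** *There are absolute constants $c>0$ and $m_0$ with the following property. Let $m\ge m_0$, $3\le k\le m/2$ and $0<\delta\le1/2$, and let $b\in\mathbb R^m$ be a unit vector. For every deterministic inner-product method making at most $cmk$ queries, both of the following hold.*

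*(a) There is an $m\times m$ matrix with $1\le\sigma_m\le\sigma_{k+1}\le1+\delta$ and $\sigma_1\le(m/\delta)^{17}$ on which exact answers lead to $\mathrm{RSE}\ge1-\delta$.*

*(b) There is an $m\times k$ matrix $A$ of rank $k$, with $b\in\mathscr R(A)$ and $\sigma_1/\sigma_k\le(m/\delta)^{16}$, on which some $\delta$-accurate answers lead to $\mathrm{RSE}\ge1-\delta$.*

Half of the outliers will form a large random background. Small changes of the background can cancel the effect of a modification on all queries, except on combinations of queries that nearly annihilate it. Those combinations have nearly low rank, and the next lemma shows that a large subspace escapes all of them. It is a quantitative form of an argument of Flanders [13].

**Lemma 3.2** *Let $\mathcal E\subset\mathbb S^m$ be nonempty, compact and convex, with $\sigma_d(M)\le1$ for all $M\in\mathcal E$. Then there is a subspace $U$ of codimension less than $d$ such that $|u^TMv|\le5d^2$ for all $M\in\mathcal E$ and all unit vectors $u,v\in U$.*

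*Proof* Let $M_0$ maximize $\varphi(M)=\prod_i\max\{1,\sigma_i(M)\}$ over $\mathcal E$. Let the columns of $Q$ be orthonormal eigenvectors for the eigenvalues of $M_0$ of modulus greater than $1$. There are fewer than $d$ of them. Put $U=\mathscr R(Q)^\perp$.

For $M$, $u$, $v$ as in the statement, set $M_t=(1-t)M_0+tM$ and

$$f(t)=\det(Q^TM_tQ),\qquad g(t)=\det\big([Q,u]^TM_t[Q,v]\big).$$

Both polynomials have degree at most $d$ and are bounded by $\varphi(M_t)\le\varphi(M_0)=|f(0)|$ on $[0,1]$. Markov's inequality for polynomials gives $|f'(0)|,|g'(0)|\le2d^2|f(0)|$. The matrix defining $g$ is block diagonal at $t=0$, so

$$g'(0)=f(0)\,u^T(M-M_0)v+f'(0)\,u^TM_0v.$$

As $|u^TM_0v|\le1$, we obtain $|u^TMv|\le4d^2+1$. □

*Proof of Theorem 3.1* Put

$$\Lambda=m/\delta,\quad h=\Lambda^{-12},\quad d=\lfloor m/8\rfloor,\quad p=\lfloor m/4000\rfloor,\quad q=\lfloor k/2\rfloor,\quad r=k-q-1.$$

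Then $q/2\le r\le m/4$, and $N=pq\ge cmk$ for a suitable $c$.

Steps 1–3 play against an arbitrary deterministic method that makes $N$ queries to a symmetric matrix $G$. Define the method arbitrarily on answer sequences for which it is undefined. By Gram–Schmidt and padding, we may assume that it makes exactly $N$ queries and that they are orthonormal in $\mathbb S^m$.

*Step 1: the background.* Call a sequence of $N$ answers *admissible* if its entries lie in $h\mathbb Z\cap[-\Lambda^{27},\Lambda^{27}]$. There are at most $\Lambda^{40N}$ such sequences, and each determines the span of the $N$ queries.

We claim that there is $B\in\mathbb R^{m\times r}$ with $B^Tb=0$, $\|B\|_F\le m$ and $\sigma_r(B)\ge1$ such that every $M$ in every one of these spans satisfies

$$\sigma_d(M)\le\Lambda\|M\|_B,\qquad\text{where }\ \|M\|_B^2=\|MB\|_F^2+h^2\|M\|_F^2. \tag{3.1}$$

Take $B=(I-bb^T)\Gamma$ with $\Gamma$ Gaussian. The first three conditions hold with probability tending to $1$ as $m\to\infty$. In the Frobenius unit sphere of each span, fix an $(h/m)$-net with at most $(3m/h)^N\le\Lambda^{14N}$ points.

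Suppose that $\|B\|_F\le m$ and that a unit matrix $M$ violates (3.1). Then $\sigma_d(M)>\Lambda\max\{\|MB\|_F,h\}$, and the nearest net point $M'$ satisfies

$$\sigma_d(M')\ge\tfrac12\sigma_d(M)>0,\qquad\|M'B\|_F\le\|MB\|_F+h\le4\sigma_d(M')/\Lambda.$$

The matrix $M'(I-bb^T)$ has at least $d-1$ singular values of size at least $\sigma_d(M')$. For fixed $M'$, the last inequality therefore forces $(d-1)r$ independent standard normal variables into $[-4/\Lambda,4/\Lambda]$. For large $m$, this has probability at most $(4/\Lambda)^{(d-1)r}\le\Lambda^{-mq/36}$. Since $54N\le mq/72$, a union bound proves the claim. Fix such a $B$.

*Step 2: the answers.* We maintain

$$G=h^{-2}BB^T+XB^T+BX^T+H+E, \tag{3.2}$$

starting from $X=0$, $E=0$, $v_1=b$ and $H=v_1v_1^T$. The queries are answered in $q$ batches of $p$. Before answering a query $M$, we add to $E$ a multiple of $M$, of Frobenius norm at most $h$, so that $\langle M,G\rangle\in h\mathbb Z$. By orthogonality, this changes no earlier answer.

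After each batch, Step 3 will modify $G$ without changing any earlier answer. It alters $X$ by at most $\Lambda^3$ and $E$ by at most $h\Lambda^3$ in Frobenius norm, and keeps $\|H\|_2\le5$. Inductively, at all times,

$$\|X\|_F\le\Lambda^4,\qquad\|E\|_F\le2\Lambda^{-8},\qquad\|G\|_F\le\Lambda^{27}. \tag{3.3}$$

So the answers always form an initial part of an admissible sequence.

Let $\mathcal M_t$ be the span of the first $t$ batches. By (3.1), Lemma 3.2 applies to $\{M\in\mathcal M_t:\Lambda\|M\|_B\le1\}$. It yields a subspace $U_t$ of codimension less than $d$ with

$$|u^TMv|\le5d^2\Lambda\|M\|_B\qquad\text{for }M\in\mathcal M_t\text{ and unit }u,v\in U_t. \tag{3.4}$$

For $\mathcal M_0=\{0\}$, take $U_0=\mathbb R^m$.

*Step 3: extending the chain.* After batch $t$ we have orthonormal vectors $v_1,\ldots,v_t$, orthogonal to $\mathscr R(B)$, with $v_t\in U_{t-1}$ and

$$H=\sum_{i<t}(v_i-v_{i+1})(v_i-v_{i+1})^T+v_tv_t^T.$$

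Let $\mathcal N_t$ be the orthogonal complement of $\mathcal M_{t-1}$ in $\mathcal M_t$ for the inner product $\langle\cdot,\cdot\rangle_B$ of the norm in (3.1). It has dimension $p$.

Choose a unit vector $v_{t+1}\in U_{t-1}\cap U_t$ orthogonal to $v_1,\ldots,v_t$, to $\mathscr R(B)$, and to $Mv_t$ for all $M\in\mathcal N_t$. If $t=q$, the output $y$ is already determined, and we also require $v_{q+1}\perp y$. These are at most $2d+k+p<m$ linear conditions. Put

$$\Delta=-v_tv_{t+1}^T-v_{t+1}v_t^T+(1+\theta_t)v_{t+1}v_{t+1}^T,$$

where $\theta_t=1$ for $t<q$ and $\theta_q=\Lambda^{-2}$.

Write $M\in\mathcal M_t$ as $M'+M''$ with $M'\in\mathcal M_{t-1}$ and $M''\in\mathcal N_t$. Then $v_t^TMv_{t+1}=v_t^TM'v_{t+1}$ and $\|M'\|_B\le\|M\|_B$. Applying (3.4) at stages $t-1$ and $t$ gives

$$|\langle M,\Delta\rangle|\le20d^2\Lambda\|M\|_B\le\Lambda^3\|M\|_B.$$

Hence there is $R\in\mathcal M_t$ with $\|R\|_B\le\Lambda^3$ such that, for all $M\in\mathcal M_t$,

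$$\langle M,\Delta\rangle=\langle M,R\rangle_B=\big\langle M,\tfrac12(RBB^T+BB^TR)+h^2R\big\rangle.$$

Replace $H$, $X$ and $E$ by $H+\Delta$, $X-\frac12RB$ and $E-h^2R$. The change in $G$ is orthogonal to $\mathcal M_t$, and the bounds promised in Step 2 hold.

At the end, $H=FF^T$ with

$$F=[\,v_1-v_2,\ \ldots,\ v_q-v_{q+1},\ \Lambda^{-1}v_{q+1}\,].$$

By (3.2) and (3.3), all answers are exact for

$$G=A_0A_0^T+E_0,\qquad A_0=[\,h^{-1}B+hX,\ F\,]\in\mathbb R^{m\times k},\qquad\|E_0\|_F\le\Lambda^{-7}, \tag{3.5}$$

where $E_0=E-h^2XX^T$.

Each $v_i$ equals $F(0,\ldots,0,1,\ldots,1,\Lambda)^T$ with $i-1$ leading zeros. Thus $\sigma_{q+1}(F)^{-2}\le(q+1)(q+\Lambda^2)\le\Lambda^3$. Since $B^TF=0$ and $\|hX\|_2\le\Lambda^{-8}$, we get $\sigma_k(A_0)\ge\Lambda^{-2}$. Also $\sigma_1(A_0)\le\Lambda^{14}$.

*Step 4: proof of (b).* Take $A=A_0$. By (3.5), the answers to the original queries are $\delta$-accurate. The solution is $x_\star=(0,\ldots,0,1,\ldots,1,\Lambda)^T$, with $q$ ones. The last entry of $A^Ty$ is $\Lambda^{-1}v_{q+1}^Ty=0$. Hence $\mathrm{RSE}\ge\Lambda^2/(q+\Lambda^2)\ge1-\delta$.

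*Step 5: proof of (a).* A query to $(1+\Lambda^{-3})I+\Lambda^4G$ can be answered from the same query to $G$. Apply Steps 1–3 to the method obtained in this way, and let $A$ be the positive definite matrix with

$$AA^T=(1+\Lambda^{-3})I+\Lambda^4E_0+\Lambda^4A_0A_0^T.$$

The sum of the first two terms has its spectrum in $[1,1+2\Lambda^{-3}]$, and the third has rank $k$. This gives the stated bounds on the singular values.

Let $u=A^{-1}v_{q+1}$. Then $u^T(A^Ty)=0$. Since $AA^T\succeq\Lambda^4FF^T$ and $b-v_{q+1}=F(1,\ldots,1,0)^T$, we have $\|x_\star-u\|_2^2\le q\Lambda^{-4}$. Projecting the error onto $u$ gives

$$\|A^Ty-x_\star\|_2^2\ge\|x_\star\|_2^2-\operatorname{dist}(x_\star,\mathbb Ru)^2\ge\|x_\star\|_2^2-q\Lambda^{-4}.$$

For $z=v_1+\cdots+v_{q+1}$ we have $b^Tz=1$ and

$$\|A^Tz\|_2^2\le(q+1)(2+\Lambda^{-12})+\Lambda^2\le2\Lambda^2.$$

Since $1=x_\star^TA^Tz$, it follows that $\|x_\star\|_2^2\ge1/(2\Lambda^2)$. Therefore $\mathrm{RSE}\ge1-2q/\Lambda^2\ge1-\delta$. □

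Part (a) and Property 1 show that the deterministic complexity on $\mathcal C(m,k)$ is $\Theta(mk)$ for every fixed $\varepsilon\le1/2$. For $3\le n\le m/2$, part (b) and Property 3, with $\delta$ a suitable inverse polynomial in $m$, give $\Omega(mn)$ against $O(n^2)$ queries.

## 4 Lower bound for the number of arithmetic operations

We now use *algebraic computation trees* over $\mathbb R$. A node applies $+,-,\times,/$ or a square root to inputs, real constants or earlier results, or it branches on the sign of such a quantity. The cost is the depth of the tree.

A solver is *direct* if every quantity on which it branches is computed from $A$ and constants alone. Examples are pivoted elimination, QR factorization, and any sketch or block chosen by inspecting $A$ and followed by such a solve.

Let $\omega(a)$ be the exponent of multiplying an $n^a\times n$ matrix by an $n\times n$ matrix, so that $\omega(1)=\omega$. Let $\underline R(p,q,r)$ be the least $\ell$ for which the $p\times q$ by $q\times r$ product is a limit of real bilinear maps of rank at most $\ell$. We use the following facts [6, Chapter 15], [19]. The function $\omega(a)$ is convex and is invariant under permuting the three dimensions. Moreover,

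$$\omega(a)\ge\tfrac13(a+2)\omega,\qquad\underline R(p,\nu,\nu)\ge\nu^{\omega(a)}\quad\text{if }p\ge\nu^a. \tag{4.1}$$

In particular, $\omega(a)$ is strictly increasing for $a\ge1$.

**Theorem 4.1** *Fix $1\le a'<a$ and let $m=\lceil n^a\rceil$. Each of the following tasks on real $m\times n$ matrices requires depth $\Omega(n^{\omega(a)})$.*

*(a) Solving exactly, by a direct solver, every consistent system (1.1) with $\operatorname{rank}A=n$.*

*(b) Deciding whether $\operatorname{rank}A=n$.*

*(c) Producing from every $A$ a matrix of at most $n^{a'}$ rows, all in the row space of $A$, which has rank $n$ whenever $A$ does.*

*Depth $n^{\omega(a)+o(1)}$ suffices for (a) and (b). Direct solvers of depth $(mn+n^\omega)^{1+o(1)}$ exist for all $a>1$ if and only if $\omega=2$.*

For comparison, a subsampled randomized Hadamard transform performs (c) with $O(n\log n)$ rows in $O(mn\log m)$ operations, with high probability [26]. Solving the compressed system then performs (a) in $(mn+n^\omega)^{1+o(1)}$ operations.

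The theorem will follow from one proposition. Call a tree *total* if it tests each divisor and radicand before use and stops when an operation is illegal. Making a tree total at most doubles its depth. We identify a leaf with the set of inputs that reach it.

**Proposition 4.2** *Let $m\ge n\ge4$ and $\nu=\lfloor n/2\rfloor$. Suppose that a total tree of depth $T$ on $\mathbb R^{m\times n}$ has the property that, in every leaf, the matrices of rank $n$ form a relatively closed subset. Then, with an absolute constant $C$,*

$$\underline R(m-n+\nu,\ n-\nu,\ \nu)\le C(T+n).$$

We use the following standard facts about semialgebraic sets and maps [5, 12].

- *Łojasiewicz's inequality.* If $\phi,\psi\ge0$ are continuous on a compact set and $\phi$ vanishes wherever $\psi$ does, then $\psi\ge\beta\phi^e$ for some $\beta>0$ and some integer $e\ge1$.
- *Hardt's theorem.* The target of a continuous map has a finite partition over each part of which the map is a trivial fibration.
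- *Euler characteristic.* The count $\chi=\sum(-1)^{\dim}$ over the cells of a decomposition is additive and satisfies Fubini's theorem. For an open subset of $\mathbb R^j$, it is $(-1)^j$ times the homotopy-invariant Euler characteristic.
- *Dimension.* The frontier $\overline I\setminus I$ of a set $I$, and the set of critical values of a smooth map, have dimension smaller than the ambient one. Functions are $C^2$ outside a set of smaller dimension.

*Proof of Proposition 4.2* Put $p=m-n+\nu$ and $D=p\nu$. Restrict the input to

$$A=\begin{pmatrix}I_{n-\nu}&Y\\X&Z\end{pmatrix},\qquad u=(X,Y),\qquad V=Z-XY\in\mathbb R^{p\times\nu}.$$

Then $A$ has rank $n$ exactly when $\ker V=\{0\}$. We work in the bounded open set $\mathcal B=\{(u,Z):\|u\|_F<1,\ \|V\|_F<1\}$.

*Step 1: replacing leaves by open sets.* Call a set *cheap* if it has the form $\Sigma=\{\Phi>0\}$, where $\Phi\ge0$ is continuous and semialgebraic on $\mathcal B$, and is computed on $\Sigma$ by a straight-line program of length $O(T+1)$. The program may use arithmetic operations with nonzero divisors and rational powers of positive quantities. In particular, $\Phi$ is analytic on $\Sigma$.

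We show that the indicator of $\{\ker V=\{0\}\}$ in $\mathcal B$ is a finite integer combination of indicators of cheap sets.

Fix a leaf $L$ containing a matrix of rank $n$. On its path, replace the square root of any quantity tested to be zero by the constant $0$. Let $g_1,g_2,\ldots$ be the tested quantities with nonzero outcome, and let $f$ be the sum of the squares of the other tested quantities. Let $\mathcal G$ be the open set on which the $g_i$ are successively defined and have the prescribed signs. Then $L=\mathcal G\cap\{f=0\}$. Define

$$\phi=\prod_i\frac{g_i^2}{1+g_i^2},\qquad\psi=\frac{\phi f}{1+f}\qquad\text{on }\mathcal G,$$

and put $\phi=\psi=0$ elsewhere. Both functions are continuous. Indeed, at a boundary point of $\mathcal G$, the first $g_i$ that lacks its prescribed sign is continuous and vanishes, while the other factors are bounded.

Let $L_1$ be the full-rank part of $L$ and $L_0=L\setminus L_1$. Both are closed in $L$. The open set $O$ of points of $\mathcal G$ that are strictly nearer to $L_1$ than to $L_0$ satisfies $O\cap L=L_1$ and $\partial O\cap L=\emptyset$. Here $O=\mathcal G$ if $L_0$ is empty.

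On $\partial O\cap\overline{\mathcal B}$, therefore, $\psi=0$ implies $\phi=0$, and so $\psi\ge\beta\phi^e$ there. It follows that the function $\Phi$ equal to $\max\{0,\beta\phi^e-\psi\}$ on $O$, and to $0$ elsewhere, is continuous on $\mathcal B$. The sets $\{\Phi>0\}$ and $\{\Phi\psi>0\}$ are cheap, and the difference of their indicators is the indicator of $L_1\cap\mathcal B$. Summing over the leaves proves the assertion. From now on, only this finite list of cheap sets is used.

*Step 2: an additive invariant.* Fix $u$, use $V$ as the variable, and fix $W\in\mathbb R^{p\times\nu}$ of rank $\nu$. For a semialgebraic set $\Sigma$, put

$$\Sigma(\rho,t)=\{V\in\Sigma:\|V\|_F<\rho,\ \langle W,V\rangle=t\},$$

$$\operatorname{ind}\Sigma=\lim_{\rho\downarrow0}\lim_{t\downarrow0}\big[\chi(\Sigma(\rho,0))-\chi(\Sigma(\rho,t))\big].$$

This is a local Morse index of the kind used in stratified Morse theory. The limits exist because the bracket is a semialgebraic function of $(\rho,t)$ with finitely many values. The index is additive in $\Sigma$. We claim that

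$$\operatorname{ind}\{V:\ker V=\{0\}\}=\pm1. \tag{4.2}$$

By the Schubert decomposition, the Grassmannian $\mathrm{Gr}(j,d)$ of $j$-planes in $\mathbb R^d$ has Euler characteristic $\binom dj_q$ at $q=-1$. The $q$-binomial theorem states that

$$\sum_j(-1)^jq^{j(j-1)/2}\binom dj_q=\prod_{i=0}^{d-1}(1-q^i),$$

and the right side is $1$ for $d=0$ and $0$ otherwise. Taking $d=\dim\ker V$ and $q=-1$ gives

$$\mathbf 1[\ker V=\{0\}]=\sum_{j=0}^\nu(-1)^{j(j+1)/2}\,\chi\{K\in\mathrm{Gr}(j,\nu):VK=\{0\}\}.$$

Integrate this identity with respect to $\chi$ over the two slices $t=0$ and $t>0$, and exchange the roles of $V$ and $K$ by Fubini's theorem.

For $j<\nu$, the projection of $W$ onto the subspace $\{V:VK=\{0\}\}$ has norm at least $\sigma_\nu(W)$. When $0<t<\rho\sigma_\nu(W)$, the two slices of this subspace are open balls of equal dimension, and their contributions cancel. For $j=\nu$ the subspace is $\{0\}$, which contributes $1-0$. This proves (4.2).

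*Step 3: limiting normals.* By Steps 1 and 2, some cheap set $\Sigma=\{\Phi>0\}$ has nonzero index. It does not contain $V=0$, since an open set containing $0$ has index zero. Thus $\Phi(0)=0$. As $\Phi$ has only finitely many critical values on $\Sigma$, its gradient $\nabla\Phi$ in $V$ does not vanish on $\Sigma$ near $0$.

We claim that the line $\mathbb RW$ is a limit of lines $\mathbb R\nabla\Phi(V)$ with $V\in\Sigma$ and $V\to0$. Suppose not, and let $\Pi$ be the orthogonal projector onto $\nabla\Phi^\perp$. Then the smooth vector field $\xi=\Pi W/\|\Pi W\|_F^2$ is bounded, say by $\kappa$, on $\Sigma$ near $0$.

The flow of $\xi$ preserves $\Phi$, so it cannot reach the boundary of $\Sigma$. It increases $\langle W,V\rangle$ at unit speed. For small $\rho$ and much smaller $t$, flowing for times $t$, $-t$ and $t$ gives maps

$$\Sigma(\rho,0)\to\Sigma(\rho+\kappa t,t)\to\Sigma(\rho+2\kappa t,0)\to\Sigma(\rho+3\kappa t,t).$$

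The composition of any two consecutive maps is an inclusion.

Apply Hardt's theorem to $V\mapsto(\|V\|_F,\langle W,V\rangle)$ on $\Sigma$. For small $\rho$, it is trivial over $[\rho/2,2\rho]\times\{0\}$, and over $[\rho/2,2\rho]\times\{t\}$ for all sufficiently small $t>0$. Hence both inclusions, and also $\Sigma(\rho,t)\subset\Sigma(\rho+\kappa t,t)$, are homotopy equivalences.

Consequently $\Sigma(\rho,0)$ and $\Sigma(\rho,t)$ are homotopy equivalent. They are open subsets of affine spaces of dimension $D-1$, so they have the same $\chi$. This contradicts $\operatorname{ind}\Sigma\ne0$.

*Step 4: a cheap system whose solution approaches $XY$.* Number the entries of $V$ from $1$ to $D$, and take $W=(1,w)$ with $w\in\mathbb R^{D-1}$. For almost every $w$, this matrix has rank $\nu$. For each cheap set, consider the map

$$\gamma=(\partial_2\Phi/\partial_1\Phi,\ \ldots,\ \partial_D\Phi/\partial_1\Phi)\qquad\text{on }\Sigma\cap\{\partial_1\Phi\ne0\}.$$

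Let $I_j$ be the image under $\gamma$ of the points with $\|V\|_F<1/j$. Discard those $w$ that are critical values of some $\gamma$ or lie in the frontier of some $I_j$. This removes a null set.

By Step 3, for each remaining $w$ there is a cheap set, not containing $0$, for which $w\in I_j$ for all $j$. Then $\gamma^{-1}(w)$ is a smooth semialgebraic curve with a half-branch tending to $0$. Near $0$, some signed coordinate $\pm V_l$ is positive and has nonzero derivative along this half-branch. Therefore the system

$$\partial_i\Phi-w_i\,\partial_1\Phi=0\quad(2\le i\le D),\qquad\pm(Z-XY)_l=\epsilon \tag{4.3}$$

has, for all small $\epsilon>0$, a solution $Z$ in $\Sigma$ with invertible Jacobian in $Z$. These solutions tend to $XY$ as $\epsilon\downarrow0$.

This holds for every $u$ and almost every $w$, with finitely many possibilities for $\Phi$, $l$ and the sign. The property is semialgebraic in $(u,w)$. By Fubini's theorem, one choice of $\Phi$, $l$, the sign and $w$ works for a set of $u$ of positive measure, and hence on an open box $Q$.

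Let $z_\epsilon(u)$ be the nonsingular solution of (4.3) nearest to $XY$, with ties broken lexicographically. If there is none, let $z_\epsilon(u)$ be $XY$ plus the all-ones matrix. This is a semialgebraic family, and $z_\epsilon(u)\to XY$ for every $u\in Q$.

*Step 5: second derivatives.* If a semialgebraic family $f_\epsilon$ tends to $0$ in measure on $Q$, then so does each partial derivative. To see this, note that on segments parallel to an axis, the number of intervals of continuity and monotonicity of $f_\epsilon$ is uniformly bounded. Hence

$$\int_{\{|f_\epsilon|\le\beta\}}|\partial_if_\epsilon|\le C'\beta\qquad\text{for all }\beta>0,$$

with $C'$ independent of $\epsilon$ and $\beta$. The assertion follows from Markov's inequality.

Apply this twice to the entries of $z_\epsilon-XY$. We obtain $\epsilon_j\to0$ and points $u_j\in Q$ near which $z_{\epsilon_j}$ is a $C^2$ nonsingular solution of (4.3), such that its quadratic Taylor term at $u_j$ converges to $(\dot X,\dot Y)\mapsto\dot X\dot Y$.

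By the Baur–Strassen theorem [3], that is, by reverse differentiation, the left sides of (4.3) can be computed with $\ell=O(T+n)$ nonlinear operations. Expand this program to second order at $(u_j,z_{\epsilon_j}(u_j))$. Each multiplication, division or power introduces one new product of two linear forms. So the quadratic terms of all outputs lie in the span of $\ell$ such products.

Substitute the Taylor expansion of $z_{\epsilon_j}$ into (4.3), compare quadratic terms, and invert the Jacobian in $Z$, which is a constant matrix. This shows that every entry of the quadratic term of $z_{\epsilon_j}$ lies in the span of the same $\ell$ products, now of linear forms in $(\dot X,\dot Y)$. The part that is bilinear in $\dot X$ and $\dot Y$ therefore has rank at most $2\ell$. It converges to $\dot X\dot Y$, which proves the proposition. □

*Proof of Theorem 4.1* For large $n$ we have $m-n+\nu\ge\nu^a$. By (4.1), any tree satisfying the hypothesis of Proposition 4.2 has depth $\Omega(n^{\omega(a)})$.

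In (b), each leaf contains only full-rank matrices or none, so the hypothesis holds.

For (a), put $b=0$ in the solver and make the resulting tree total. Suppose that full-rank matrices $A_j$ in one leaf converge to a matrix $A$ in the same leaf. Since the solver is direct, all consistent inputs $(A_j,b)$ follow one path of the original tree. The output of that path is continuous on its domain of definition, which contains $(A,0)$.

Let $Az=0$. Both $(A_j,A_jz)$ and $(A_j,0)$ tend to $(A,0)$, and their outputs are $z$ and $0$. Hence $z=0$, so $A$ has rank $n$ and the hypothesis holds.

For the upper bounds, form $A^TA$ and apply recursive block elimination, which tests positive definiteness and computes the inverse in $n^{\omega+o(1)}$ operations. The total is $n^{\omega(a)+o(1)}$.

For (c), apply this rank test to the compressed matrix. The extra cost is $n^{\omega(a')+o(1)}=o(n^{\omega(a)})$, and the combined tree performs (b).

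Finally, if $\omega=2$, then $\omega(a)=a+1$, and the upper bound is $(mn)^{1+o(1)}$. If $\omega>2$, take $a=\omega-1>1$. Then $mn+n^\omega=O(n^\omega)$, whereas $\omega(a)\ge\omega(\omega+1)/3>\omega$ by (4.1). □

## 5 Conclusions

In the inner-product model, no deterministic rule for blocks, weights or sketches removes the worst-case cost of outlying singular values: $k$ outliers cost $\Theta(mk)$ queries at fixed accuracy, against $O(m+k^2)$ with randomization. With unrestricted real arithmetic, deterministic direct solvers for tall systems have the exponent of rectangular matrix multiplication. These are worst-case statements, and they are compatible with the good performance of FDBK on the matrices tested in [8].

Two questions remain open. Theorem 3.1(b) allows small errors in the answers, and we have not proved its analogue for exact answers. Theorem 4.1(a) excludes branching on $b$, and we do not know whether its bound holds for solvers that branch on residuals.
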